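# The order of dynamic couplings for output agreement under periodic demand: a tight logarithmic gap between linear and nonlinear designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many states do the controllers on the edges of a network need in order to enforce output agreement? We consider $n$ identical scalar incrementally passive nodes with Lipschitz dynamics, inventories in particular. The demand is a sum of sinusoids with known commensurate frequencies and unknown amplitudes in a known ball. We characterize the orders of smooth couplings, up to two states per edge, by a condition of linear algebra. The couplings that attain this bound converge from almost every initial state. They synchronize local clocks through flows that circulate in the network. We deduce that they can have a total order smaller than that of all linear time-invariant couplings by a factor of order $\log n$, and that no smooth design can gain more. On suitable networks three states per edge suffice, while linear couplings need $\Omega(\log n)$ states per edge on average. As a case study, we give each node one oscillator with a frequency of its own. The least total order is then $2n(n-1)$ for linear couplings on every connected graph, and $n^2+O(n^{3/2})$ for nonlinear couplings on the complete graph.

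## 1 Introduction

Agreement under persistent disturbances requires a model of those disturbances somewhere in the network. Bürger and De Persis [BD15] place it in dynamic couplings on the edges, each driven by the relative output of its two end nodes. In their design every coupling contains a copy of the exosystem of the whole network. Their conclusions single out this dependence on all exosystems as a practical obstacle and ask that it be relaxed. We determine how far this is possible, measured by the number of controller states.

For a single controller, the question of order goes back to the internal model principle [FW76]. It is studied for nonlinear regulation in [MP08] and [NW19]. A network adds a new freedom, since on a graph with cycles the regulator equations leave the steady-state flows undetermined. Linear couplings can use this freedom only by choosing a forest for each frequency. We show that nonlinear couplings can also mix frequencies, much as a network code mixes messages. The combinatorial side of our results is accordingly close to recent work on network coding in undirected graphs [BH25], [ZLL26], [Gap27].

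The contributions are the following. All concern identical scalar nodes and periodic demand, as specified in Assumption 1.

First, we characterize the achievable orders. Smooth couplings of orders $\nu_k$ can enforce agreement only if there are spaces of waveforms, of dimension at most $\nu_k$ on edge $k$, that carry every demand (Proposition 1). Conversely, any such spaces can be realized with two additional states per edge and almost global convergence (Theorem 1). The spaces need not be invariant under time shifts, although the couplings are time invariant and have no communication links.

Second, the worst-case ratio between the least linear and the least nonlinear total order is $\Theta(\log n)$ (Theorem 2). The gap already occurs in the linear inventory model of [BD15], with independent consumers supplied by one depot.

Third, for one independent oscillator per node with distinct frequencies, the ratio is less than two, and two is the best constant (Theorem 3). Every cut must then hold as many states as the whole exosystem, so on trees the order used in [BD15] is optimal.

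Section 2 states the problem and the necessary conditions. Section 3 constructs the couplings, and Section 4 compares them with linear ones. Section 5 treats local demands, and Section 6 relates the results to the literature. Three algebraic lemmas are proved in the appendix.

**Notation.** The graph $\mathcal G=(V,E)$ is simple and connected, with $n\ge2$ nodes and $m$ edges. Its incidence matrix $B$ has columns $B_k$. A *circulation* is a vector in the null space $\mathcal N(B)$. For $\mathcal A\subseteq V$, the indicator vector is $\mathbf 1_{\mathcal A}$, and $\partial\mathcal A$ is the set of edges with exactly one end in $\mathcal A$. We write $e_i$ for unit vectors and $\Delta=I-\frac1n\mathbf 1\mathbf 1^T$. Smooth means $C^\infty$, and linear means linear and time invariant.

## 2 Problem formulation and necessary conditions

The network is described by
$$
\dot w=Sw,\qquad \dot x=f(x)+B\lambda+Pw,\qquad w(0)\in\mathcal W\subset\mathbb R^q. \tag{1}
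$$
Here $x\in\mathbb R^n$ collects the node states, which are also the outputs, $\lambda\in\mathbb R^m$ collects the flows, and $f$ acts componentwise.

**Assumption 1.** The function $f:\mathbb R\to\mathbb R$ is smooth, nonincreasing and globally Lipschitz, with $f(0)=0$. The matrix $S$ is skew-symmetric with spectrum $\{\pm\mathrm i\omega:\omega\in\Omega\}$, where $\Omega$ is a set of positive integers. The set $\mathcal W$ is a closed ball of positive radius centered at the origin.

This assumption holds throughout. Commensurate frequencies become integers after rescaling time. The case $f=0$ is the inventory model of [BD15, Section 6], and general $f$ gives scalar nodes of the type in [BD15, Section 4].

Edge $k$ carries a coupling
$$
\dot\xi_k=F_k(\xi_k,v_k),\qquad \lambda_k=H_k(\xi_k,v_k),\qquad v=-B^Tx, \tag{2}
$$
where $\xi_k\in\mathbb R^{\nu_k}$ and $F_k,H_k$ are smooth. The *total order* is $\sum_k\nu_k$.

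**Definition 1.** A solution of (1), (2) *agrees* if it is defined and bounded for $t\ge0$ and $v(t)\to0$. The couplings solve the output agreement problem

- *weakly*, if for each $w(0)\in\mathcal W$ at least one solution agrees;
- *almost globally*, if all solutions agree for which $w(0)\in\mathcal W$ and $\xi(0)$ lies outside a fixed finite union of subspaces of codimension two.

Our lower bounds hold for the weak notion, and our constructions achieve the almost global one. We denote by $\nu_{\rm lin}$ the least total order of linear couplings that solve the problem weakly. We denote by $\nu_{\rm nl}$ the least total order of smooth couplings that solve it almost globally.

We record the passivity inequality used below. Let $x_*$ solve $\dot x_*=f(x_*)+\frac1n\mathbf 1^TPw$. This solution is bounded. Indeed, the forcing has a periodic primitive $u$, and $|x_*-u|$ cannot increase while it exceeds $\max|u|$. If a flow $\lambda^*(t)$ satisfies $B\lambda^*=-\Delta Pw$, then $\mathbf 1x_*$ solves (1) with this flow. Monotonicity of $f$ then gives
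$$
\frac{d}{dt}\,\frac12|x-\mathbf 1x_*|^2\le-v^T(\lambda-\lambda^*). \tag{3}
$$

### 2.1 Necessary conditions

Let $\mathcal T$ be the real span of the functions $\cos\omega t$ and $\sin\omega t$, $\omega\in\Omega$. The steady-state inputs required by the nodes form the space
$$
\mathcal D=\{\,t\mapsto-\Delta Pe^{St}w:\ w\in\mathbb R^q\,\}\subseteq\mathcal T^n.
$$

**Definition 2.** Subspaces $U_1,\dots,U_m\subseteq\mathcal T$ *carry the demand* if every element of $\mathcal D$ equals $\sum_kB_k\lambda_k$ for some $\lambda_k\in U_k$.

**Proposition 1.** *If smooth couplings of orders $\nu_k$ solve the problem weakly, then there are subspaces with $\dim U_k\le\nu_k$ that carry the demand.*

*Proof.* We may assume $\mathcal D\neq\{0\}$. Fix $w_0\in\mathcal W$ and an agreeing solution with $w(0)=w_0$. Its limit set is compact, invariant and contained in $\{v=0\}$. Since $e^{2\pi S}=I$, this set contains a point whose exosystem component is $w_0$. Along the solution through that point, $\Delta x=0$ and $\Delta f(x)=0$. Hence
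$$
\dot\xi_k=F_k(\xi_k,0),\qquad \sum_kB_kH_k(\xi_k(t),0)=-\Delta Pe^{St}w_0. \tag{4}
$$

Let $O_k\subseteq\mathbb R^{\nu_k}$ be the open set of initial states from which the unforced coupling has a solution on $[0,2\pi]$. Let $\Psi_k:O_k\to\mathcal T$ map such a state to the $L^2[0,2\pi]$-orthogonal projection of its output onto $\mathcal T$. The map $\Phi(\xi)=\sum_kB_k\Psi_k(\xi_k)$ is smooth. By (4), its image contains a nonempty relatively open subset $\mathcal O$ of $\mathcal D$.

Write $\Phi=(\Phi_1,\Phi_2)$ according to $\mathcal T^n=\mathcal D\oplus\mathcal D^\perp$, and fix coordinates on $\mathcal D^\perp$. For each set $I$ of components of $\Phi_2$, let $\mathcal M_I$ be the set of points where these components vanish and have independent differentials. These are finitely many smooth manifolds. By Sard's theorem, some $u\in\mathcal O$ is a regular value of all the restrictions $\Phi_1|_{\mathcal M_I}$.

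Choose $\xi$ with $\Phi(\xi)=(u,0)$. Let $I$ be a maximal set of components of $\Phi_2$ whose differentials are independent at $\xi$. Then $\xi\in\mathcal M_I$, and the tangent space of $\mathcal M_I$ at $\xi$ is the null space of $d\Phi_2(\xi)$. By regularity, $d\Phi_1(\xi)$ maps this space onto $\mathcal D$. Thus the range of $d\Phi(\xi)$ contains $\mathcal D$, and we may take $U_k$ to be the range of $d\Psi_k(\xi_k)$. ∎

The spatial patterns of the demand at frequency $\omega$ form the space
$$
L_\omega=\Delta P\,\mathcal N(S^2+\omega^2I)\subseteq\mathbb R^n.
$$
Let $N(\mathcal A)$ be the number of $\omega\in\Omega$ with $\mathbf 1_{\mathcal A}^TL_\omega\ne\{0\}$.

**Corollary 1.** *Smooth couplings that solve the problem weakly satisfy*
$$
\sum_{k\in\partial\mathcal A}\nu_k\ge2N(\mathcal A)\qquad\text{for all }\mathcal A\subseteq V. \tag{5}
$$

*Proof.* The space $\mathbf 1_{\mathcal A}^T\mathcal D$ is shift invariant and contains nonzero sinusoids of $N(\mathcal A)$ frequencies. Its dimension is therefore at least $2N(\mathcal A)$. It is contained in $\sum_{k\in\partial\mathcal A}U_k$. ∎

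### 2.2 Discussion: linear couplings

Let $\tau_\omega$ be the least size of an edge set $E'$ with $L_\omega\subseteq\operatorname{span}\{B_k:k\in E'\}$. The inclusion says that $\mathbf 1_{\mathcal A}^TL_\omega=\{0\}$ for every connected component $\mathcal A$ of $(V,E')$.

**Proposition 2.** *We have $\nu_{\rm lin}=2\sum_{\omega\in\Omega}\tau_\omega$. This order is attained by linear couplings for which all solutions agree. In particular, $\nu_{\rm nl}\le\nu_{\rm lin}$.*

*Proof.* Given linear couplings that solve the problem weakly, let $E_\omega$ be the set of edges whose state matrix has the eigenvalue $\mathrm i\omega$. Take $w_0\in\mathcal W\cap\mathcal N(S^2+\omega^2I)$ in (4). Only edges of $E_\omega$ contribute to the coefficient of $e^{\mathrm i\omega t}$. Taking the real part of this coefficient shows that $\Delta Pw_0\in\operatorname{span}\{B_k:k\in E_\omega\}$. Hence $|E_\omega|\ge\tau_\omega$. Each pair $\pm\mathrm i\omega$ requires two states, which gives the lower bound.

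Conversely, choose optimal sets $E_\omega$ and use complex states
$$
\dot z_{k\omega}=\mathrm i\omega z_{k\omega}+v_k\quad(k\in E_\omega),\qquad
\lambda_k=v_k+\sum_{\omega:\,k\in E_\omega}\operatorname{Re}z_{k\omega}.
$$
For each $w(0)$ there is an unforced solution $z^*$ whose flow satisfies $B\lambda^*=-\Delta Pw$. By (3), the derivative of $\frac12|x-\mathbf 1x_*|^2+\frac12|z-z^*|^2$ is at most $-|v|^2$. As in [BD15, Theorem 1], solutions are bounded, and Barbalat's lemma gives $v\to0$. ∎

Linear couplings thus correspond to shift-invariant spaces $U_k$. The next section removes this restriction.

## 3 Output agreement with couplings of nearly minimal order

**Theorem 1.** *Let Assumption 1 hold, and let subspaces $U_k$ of dimensions $r_k$ carry the demand. Then the output agreement problem is solved almost globally by smooth couplings of order $r_k+2$ on the edges with $r_k>0$, and of order zero on the others.*

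Each coupling will store $r_k$ coefficients of a waveform, together with a clock that plays the waveform back. The difficulty is that clocks on a common cycle must show the same time, while every coupling sees only a signal $v_k$ that tends to zero. We synchronize the clocks through circulations, which persist without affecting the nodes.

### 3.1 The couplings

Call an edge *active* if $r_k>0$. On inactive edges set $\lambda_k=v_k$. For an active edge, let $\phi_k:\mathbb R\to\mathbb R^{r_k}$ list a basis of $U_k$. There are linear maps $c_k:\mathbb R^q\to\mathbb R^{r_k}$ such that
$$
\sum_{k\text{ active}}B_k\,\phi_k(t)^Tc_k(w)=-\Delta Pe^{St}w\qquad\text{for all }t,w. \tag{6}
$$
Fix $K>0$ larger than the absolute value of every entry of every $c_k(w)$, $w\in\mathcal W$.

Decompose the graph of active edges into blocks, that is, bridges and maximal 2-connected subgraphs. Choose one *master* edge in each block. By the ear decomposition theorem [Die17, Section 3.1], the block can be built from this edge by successively adding *ears*. An ear is a path with new edges and new interior nodes, whose two distinct ends are already present.

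Number the ears of all blocks by $1,\dots,J$, respecting the order within each block. Close ear $j$ to a cycle using the master and earlier ears of its block. Let $\gamma^j\in\{0,\pm1\}^m$ be a unit circulation around this cycle, and put $\gamma^0=0$. Set $\ell(k)=j$ if $k$ belongs to ear $j$, and $\ell(k)=0$ if $k$ is a master. Note that $\gamma^j_k=0$ for $j<\ell(k)$. We write $\ell$ for $\ell(k)$ when the edge is clear.

For a parameter $A\ge1$, to be chosen large, define frequencies and amplitudes
$$
\mu_j=2^{\,j-J-1}\quad(0\le j\le J),\qquad A_0=1,\qquad A_j=A^{J+1-j}\quad(1\le j\le J).
$$
The numbers $1/\mu_\ell$ and $\mu_j/\mu_\ell$, $j>\ell$, are integers. Hence there are smooth, compactly supported functions $\hat\phi_k:\mathbb C\to\mathbb R^{r_k}$ and $\chi_{\ell j}:\mathbb C\to\mathbb R$, independent of $A$, such that
$$
\hat\phi_k(e^{\mathrm i\mu_\ell s})=\phi_k(s),\qquad \chi_{\ell j}(e^{\mathrm i\mu_\ell s})=\cos\mu_js\qquad(s\in\mathbb R).
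$$

An active edge has the state $(\eta_k,z_k)\in\mathbb R^{r_k}\times\mathbb C$. With $\zeta_k=z_k/A_\ell$ and $\tanh$ acting componentwise, its equations are
$$
\begin{aligned}
\dot z_k&=\begin{cases}\mathrm i\mu_0z_k+(1-|z_k|^2)z_k,&\ell=0,\\ \mathrm i\mu_\ell z_k+\gamma_k^\ell v_k,&\ell\ge1,\end{cases}\\
\dot\eta_k&=\hat\phi_k(\zeta_k)\,v_k,\\
\lambda_k&=v_k+K\hat\phi_k(\zeta_k)^T\tanh\eta_k+\gamma_k^\ell\operatorname{Re}z_k+\sum_{j>\ell}\gamma_k^jA_j\chi_{\ell j}(\zeta_k).
\end{aligned} \tag{7}
$$
The earlier edges on cycle $j$ inject a tone of frequency $\mu_j$. The edges of ear $j$ must continue this tone to keep their end nodes in agreement, and in doing so they learn the master's time.

### 3.2 Proof of Theorem 1

We show that, for large $A$, every solution with $w(0)\in\mathcal W$ and $z_k(0)\ne0$ on all masters agrees. Solutions exist for all $t\ge0$, because the master clocks are bounded and the other equations have linear growth. Below, $c$ denotes constants that depend neither on $A$ nor on the solution. Constants $c'$ may depend on both, but not on time.

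*Step 1: the steady state.* A master clock evolves as $\rho(t)e^{\mathrm i\mu_0(t+\theta)}$, where $\rho(t)\to1$ exponentially. For each active edge, let $\theta_k$ be the offset $\theta$ of the master of its block. Define $z_k^*$ and the constant $\eta_k^*$ by
$$
z_k^*=A_\ell e^{\mathrm i\mu_\ell(t+\theta_k)},\qquad K\tanh\eta_k^*=c_k(e^{-S\theta_k}w(0)).
$$
The second equation is solvable because $\mathcal W$ is invariant. The corresponding flow is
$$
\lambda_k^*=\phi_k(t+\theta_k)^Tc_k(e^{-S\theta_k}w(0))+\sum_{j=1}^J\gamma_k^jA_j\cos\mu_j(t+\theta_k), \tag{8}
$$
with $\lambda_k^*=0$ on inactive edges.

We claim that $B\lambda^*=-\Delta Pw$. The last sum in (8) is a circulation, since $\theta_k$ is constant on each cycle. Let $\lambda^\theta$ denote the first term with all offsets replaced by one number $\theta$. By (6), $B\lambda^\theta=-\Delta Pw$ for every $\theta$. Thus $\lambda^\theta-\lambda^0$ is a circulation on the active edges. Its restriction to any block is again a circulation, because every cycle lies in one block. We may therefore use a different offset in each block, which proves the claim.

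*Step 2: dissipation.* Put $p_k=z_k-z_k^*$ on edges of ears and $p_k=0$ elsewhere. Put $\alpha_k=K(\tanh\eta_k-\tanh\eta_k^*)$. On active edges, define $\delta_k$ and $\delta'_k$ by the two identities
$$
\lambda_k-\lambda_k^*=v_k+\gamma_k^\ell\operatorname{Re}p_k+\hat\phi_k(\zeta_k)^T\alpha_k+\delta_k, \tag{9}
$$
$$
\lambda_k-\lambda_k^*=v_k+\gamma_k^\ell\operatorname{Re}p_k+\phi_k(t+\theta_k)^T\alpha_k+\delta'_k. \tag{10}
$$
On inactive edges set $\delta_k=\delta_k'=0$. With $\zeta_k^*=z_k^*/A_\ell$,
$$
\delta_k=K\big(\hat\phi_k(\zeta_k)-\hat\phi_k(\zeta_k^*)\big)^T\tanh\eta_k^*+\sum_{j>\ell}\gamma_k^jA_j\big(\chi_{\ell j}(\zeta_k)-\chi_{\ell j}(\zeta_k^*)\big),
$$
and $\delta_k'$ is the same expression with $\tanh\eta_k$ in place of $\tanh\eta_k^*$.

The functions $\hat\phi_k$ and $\chi_{\ell j}$ are globally Lipschitz. For $\ell\ge1$ we have $\zeta_k-\zeta_k^*=p_k/A_\ell$, and both $1/A_\ell$ and $A_j/A_\ell$, $j>\ell$, are at most $1/A$. Consequently,
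$$
|\delta|+|\delta'|\le\frac cA|p|+\varepsilon(t), \tag{11}
$$
where $\varepsilon$ comes from the masters and decays exponentially.

Consider the storage function
$$
\mathcal E=\frac12|x-\mathbf 1x_*|^2+\frac12|p|^2+K\sum_{k,l}\int_{\eta_{kl}^*}^{\eta_{kl}}(\tanh s-\tanh\eta_{kl}^*)\,ds.
$$
Each integral is nonnegative and tends to infinity with $|\eta_{kl}|$. On active edges, $\dot p_k=\mathrm i\mu_\ell p_k+\gamma_k^\ell v_k$. Together with (3), (7) and (9), this yields
$$
\dot{\mathcal E}\le-|v|^2-v^T\delta. \tag{12}
$$

*Step 3: clock errors are visible in $v$.* Let $T=4\pi/\mu_0$. We prove that
$$
|p(t)|\le c\int_{t-T}^t\big(|v|+|\delta'|\big)\,ds\qquad(t\ge T). \tag{13}
$$
For $s\in[t-T,t]$, the equations for $p_k$ and $\eta_k$ give
$$
|p_k(s)-e^{\mathrm i\mu_\ell(s-t)}p_k(t)|+|\alpha_k(s)-\alpha_k(t)|\le c\int_{t-T}^t|v|. \tag{14}
$$
The vector $\tilde x=\Delta x$ satisfies
$$
B(\lambda-\lambda^*)=\dot{\tilde x}-\Delta f(x). \tag{15}
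$$
Since $\mathcal G$ is connected and $f$ is Lipschitz, $|\tilde x|+|\Delta f(x)|\le c|v|$.

For $1\le j\le J$, introduce the test function
$$
\kappa_j(s)=e^{-\mathrm i\mu_j(s-t)}\Big(1-\cos\frac{\mu_0(s-t)}2\Big).
$$
It vanishes at both ends of $[t-T,t]$. If $\mu$ is an integer multiple of $\mu_0$, the integral of $\kappa_j(s)e^{\mathrm i\mu(s-t)}$ over this interval is $T$ for $\mu=\mu_j$ and zero otherwise. All the $\mu_\ell$ and all elements of $\Omega$ are such multiples, and $\mu_j\notin\Omega$.

Multiply (15) by $\kappa_j$ and integrate. After an integration by parts, the right side has norm at most $c\int|v|$. On the left, insert (10) and use (14). The terms $\phi_k(s+\theta_k)^T\alpha_k(t)$ integrate to zero, as do the oscillations of all ears other than $j$. We obtain
$$
\frac T2\Big|\sum_{k:\,\ell(k)=j}\gamma_k^jB_k\,p_k(t)\Big|\le c\int_{t-T}^t\big(|v|+|\delta'|\big)\,ds.
$$
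The columns $B_k$ along a path are linearly independent. This proves (13).

*Step 4: small gain.* Let $\|\cdot\|$ be the norm of $L^2[0,t_1]$, for an arbitrary $t_1>0$. By (13), Young's convolution inequality and (11),
$$
\|p\|\le c\|v\|+\frac cA\|p\|+c'.
$$
For large $A$ this gives $\|p\|\le c\|v\|+c'$, and hence $\|\delta\|\le\frac cA\|v\|+c'$. Increase $A$ so that the last coefficient $c/A$ is at most $\frac12$. This choice does not depend on the solution. Integrating (12) gives
$$
\mathcal E(t_1)+\tfrac12\|v\|^2\le\mathcal E(0)+c'\|v\|.
$$
Therefore $v\in L^2[0,\infty)$ and $\mathcal E$ is bounded. It follows that $x,z,\eta$, and with them $\dot v$, are bounded. Barbalat's lemma gives $v\to0$. ∎

## 4 The gap between linear and nonlinear couplings

**Theorem 2.** *There are absolute constants $C_0,c_0>0$ such that the following holds under Assumption 1.*

1. *On every network, smooth couplings that solve the problem weakly have total order at least $\nu_{\rm lin}/(C_0\log n)$.*
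2. *For arbitrarily large $n$ there are a graph and matrices $P,S$ such that, for every admissible $f$ and $\mathcal W$, smooth couplings with at most three states per edge solve the problem almost globally, whereas $\nu_{\rm lin}\ge c_0\,m\log n$.*

### 4.1 No design gains more than a logarithmic factor

We use the following theorem of [FRT04]. For every metric on $n$ points there is a random tree with edge lengths, containing the points among its vertices, with two properties. Tree distances always dominate the given distances. The expected tree distance of each pair is at most $C_1\log n$ times its given distance, where $C_1$ is an absolute constant.

*Proof of Theorem 2, part 1.* Apply this theorem to the shortest-path metric of $\mathcal G$. By averaging, there is a dominating tree such that
$$
\sum_k\nu_kd_k\le C_1\log n\sum_k\nu_k,
$$
where $d_k$ is the tree distance between the ends of edge $k$. A tree edge $u$, of length $l_u$, splits $V$ into a set $\mathcal A_u$ and its complement.

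Fix $\omega$ and delete the tree edges with $\mathbf 1_{\mathcal A_u}^TL_\omega=\{0\}$. Vectors in $L_\omega$ have zero sum on $V$, and hence on either side of a deleted edge. The complement of a remaining component $Q$ is a disjoint union of such sides. These vectors therefore have zero sum on $Q\cap V$.

A walk around $Q$ and the domination property show that $Q\cap V$ can be connected in $\mathcal G$ with at most $2\sum_{u\in Q}l_u$ edges. Thus $\tau_\omega$ is at most twice the total length of the undeleted edges. Proposition 2 and (5) now give
$$
\nu_{\rm lin}\le4\sum_ul_uN(\mathcal A_u)\le2\sum_ul_u\sum_{k\in\partial\mathcal A_u}\nu_k=2\sum_k\nu_kd_k\le2C_1\log n\sum_k\nu_k.\qquad∎
$$

### 4.2 Networks on which three states per edge suffice

We place consumers at vertices of a cube. Consumers with the same frequencies will be far apart, which makes linear couplings expensive. Their waveforms will nevertheless be polynomials of low degree in the position, which lets nearby consumers share one-dimensional spaces. The following two lemmas provide these properties.

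**Lemma 1.** *Let $\beta=2^{-36}$, and let $h$ be a positive multiple of $2^{14}$. There is a set $X\subseteq\{\pm1\}^h$ with $|X|\ge2^{h-1}$ and a partition of $X$ into classes such that:*

1. *distinct points of a class differ in at least $\beta h$ coordinates;*
2. *the indicator of each class coincides on $X$ with a real multilinear polynomial of degree at most $h/8$.*

**Lemma 2.** *Let $g_1,\dots,g_a$ be multilinear polynomials of degree at most $s$ in variables $y_i$, $i\in I$, with coefficients in $\mathcal T$. Let $I$ be a finite set of at least $a+s$ positive integers. Then there are multilinear polynomials $g^{(i)}$, $i\in I$, of degree at most $s$ and with coefficients in $\mathcal T$, such that $g^{(i)}$ does not involve $y_i$ and*
$$
g_l=\sum_{i\in I}i^{\,l-1}g^{(i)},\qquad l=1,\dots,a.
$$

*Proof of Theorem 2, part 2.* Take a large $h$ as in Lemma 1, and set
$$
a=\tfrac34h,\qquad d=\lceil\log_{3/2}h\rceil\le\tfrac h8,\qquad r=a^d.
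$$
The integer $r$ is even.

*The graph.* For $0\le j\le d$, the nodes of level $j$ are the pairs $(\sigma,y)$. Here $\sigma$ is a sequence of $j$ distinct indices from $\{1,\dots,h\}$, and $y$ assigns a sign to every index outside $\sigma$. Level zero is thus the cube.

For $j<d$ and $i\notin\sigma$, join $(\sigma,y)$ to $(\sigma i,y_{-i})$ by $a^{d-j-1}$ paths of length two. The sequence $\sigma i$ is $\sigma$ with $i$ appended, and $y_{-i}$ is $y$ with coordinate $i$ removed. Finally, add a *depot* and join it to each node of level $d$ by a path of length $h$. All these paths have new interior nodes. The graph is simple and connected.

Level $j$ has at most $h^j2^{h-j}$ nodes. For $j\ge1$, each of them is joined to two nodes of level $j-1$. Since $h/(2a)=2/3$,
$$
m\le\sum_{j=1}^d4h^j2^{h-j}a^{d-j}+h^{d+1}2^{h-d}
=2^hr\Big(4\sum_{j=1}^d(2/3)^j+h(2/3)^d\Big)\le9\cdot2^hr. \tag{16}
$$
As $\log r=O(\log^2h)$, we have $n\le m+1\le2^{2h}$ for large $h$.

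*The demand.* Give each class $\mathcal C$ its own set of $r/2$ positive integer frequencies. Each level-zero node $y\in\mathcal C$ is a *consumer*, with its own oscillator at each of these frequencies. Its entry of $Pw$ is the sum of the first coordinates of its oscillators. The entry of the depot is minus the sum of the consumers' entries, and all other entries are zero. Thus $\Delta P=P$.

*Linear couplings.* For a frequency $\omega$ of class $\mathcal C$, the space $L_\omega$ is spanned by the vectors $e_y-e_{\rm depot}$, $y\in\mathcal C$. An edge set attaining $\tau_\omega$ must therefore connect $\mathcal C$ and the depot.

These $|\mathcal C|+1$ nodes are at pairwise distance at least $\beta h$. Indeed, a path from a consumer to the depot has length at least $h$. A path between two consumers that avoids the depot must remove every coordinate in which they differ, and each step between levels removes at most one.

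A walk around a tree connecting these nodes shows that $2\tau_\omega\ge|\mathcal C|\beta h$. By Proposition 2 and (16),
$$
\nu_{\rm lin}\ge\frac r2\,|X|\,\beta h\ge\frac{\beta}{36}\,mh\ge\frac\beta{72}\,m\log_2n.
$$

*Nonlinear couplings.* Let $\phi_{\mathcal C}\in\mathcal T^r$ list the sines and cosines of class $\mathcal C$. Let $\pi_{\mathcal C}$ be the polynomial that represents its indicator in Lemma 1. Define
$$
g_\emptyset(y)=\sum_{\mathcal C}\pi_{\mathcal C}(y)\,\phi_{\mathcal C}.
$$
This is an $r$-tuple of polynomials with coefficients in $\mathcal T$. At a consumer $y$, its entries span all possible demands of $y$.

We construct recursively, for each $\sigma$ of length $j$, a tuple $g_\sigma$ of $a^{d-j}$ multilinear polynomials of degree at most $h/8$ in the variables outside $\sigma$. For $j<d$, divide the entries of $g_\sigma$ into $a^{d-j-1}$ groups of size $a$. Lemma 2 applies to each group, since $h-j\ge a+h/8$. Let $g_{\sigma i}$ collect the resulting polynomials $g^{(i)}$, one from each group.

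Let $U(\sigma,y)\subseteq\mathcal T$ be the span of the entries of $g_\sigma(y)$. By construction,
$$
U(\sigma,y)\subseteq\sum_{i\notin\sigma}U(\sigma i,y_{-i})\qquad(j<d). \tag{17}
$$
There are as many paths between $(\sigma,y)$ and $(\sigma i,y_{-i})$ as there are entries of $g_{\sigma i}(y_{-i})$. Match paths to entries, and assign to both edges of each path the span of its entry. On the path from a level-$d$ node $(\sigma,y)$ to the depot, assign $U(\sigma,y)$ to every edge. All assigned spaces have dimension at most one.

Any signal in $U(\sigma,y)$ can be transported between $(\sigma,y)$ and the depot by flows in the assigned spaces. This is immediate at level $d$, and follows at lower levels by induction from (17). Superposing these flows over all consumers shows that the spaces carry the demand. Theorem 1 gives couplings with at most three states per edge. ∎

## 5 Distribution networks with local demands

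We now consider exosystems of the kind used in the simulation of [BD15]. Each node has one oscillator,
$$
\dot w_i=\begin{bmatrix}0&-\omega_i\\ \omega_i&0\end{bmatrix}w_i,\qquad (Pw)_i=\begin{bmatrix}1&0\end{bmatrix}w_i, \tag{18}
$$
where $\omega_1,\dots,\omega_n$ are distinct positive integers. The design of [BD15] uses $q=2n$ states in every coupling.

**Theorem 3.** *Let Assumption 1 hold, with the demand (18).*

1. *On every connected graph, $\nu_{\rm lin}=2n(n-1)$.*
2. *Smooth couplings that solve the problem weakly have at least $2n$ states on every nonempty cut, and total order at least $n^2$.*
3. *On the complete graph, $\nu_{\rm nl}=n^2+O(n^{3/2})$, with an absolute implied constant.*

Part 3 rests on the following lemma, which completes prescribed row and column sums by matrices of low rank.

**Lemma 3.** *Let $a\ge2$ and $q\le(a-1)r$. Let $R_1,\dots,R_a$ and $C_1,\dots,C_a$ be real $q\times q$ matrices with $\sum_iR_i=\sum_jC_j$. Then there are real matrices $M_{ij}$ of rank at most $r$ with $\sum_jM_{ij}=R_i$ and $\sum_iM_{ij}=C_j$.*

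*Proof of Theorem 3.* The space $L_{\omega_i}$ is spanned by $e_i-\frac1n\mathbf 1$, whose sum over every nonempty proper subset of $V$ is nonzero. Hence $\tau_{\omega_i}=n-1$, and $N(\mathcal A)=n$ for all such subsets. Proposition 2 and Corollary 1 give part 1 and the cut bound. Summing that bound over single nodes counts every edge twice, which gives $\sum_k\nu_k\ge n^2$.

For part 3, identify $\mathcal T$ with $\mathbb R^q$. The $i$-th component of $t\mapsto-\Delta Pe^{St}w$ is then $D_iw$, where the $q\times q$ matrices $D_i$ sum to zero. If matrices $M_k$ satisfy
$$
\sum_kB_{ik}M_k=D_i\qquad(i\in V), \tag{19}
$$
then their ranges carry the demand.

Let $a=\lceil\sqrt n\,\rceil$ and choose a root node. Divide the other nodes into groups of size $2a-1$ and a smaller remainder. On each group together with the root, choose a complete bipartite subgraph with $a$ nodes on each side. Within this subgraph, assign to the root minus the sum of the group's matrices $D_i$. Lemma 3 then solves the equations (19) of the subgraph with ranks at most $\lceil2n/(a-1)\rceil$.

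Serve each remaining node directly from the root, with rank at most $2n$, and set $M_k=0$ on all other edges. Since the $D_i$ sum to zero, (19) holds at the root as well. Theorem 1 gives a total order of at most
$$
\frac{n\,a^2}{2a-1}\Big(\frac{2n}{a-1}+3\Big)+2a(2n+2)=n^2+O(n^{3/2}).\qquad∎
$$

For the demand (18), the design of [BD15] applied on a spanning tree is therefore optimal among linear couplings. On a bridge, no smooth coupling can be smaller. On large complete graphs, nonlinear couplings need asymptotically half as many states as the best linear ones.

## 6 Relation to known results

### 6.1 Internal models and decentralized control

Proposition 2 combines the internal model principle [FW76] with the passivity argument of [BD15]. Proposition 1 is a decentralized counterpart of lower bounds on regulator dimension such as those in [MP08]. It assumes neither a stable equilibrium nor a differentiable steady-state map.

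The update law for $\eta_k$ in (7) is that of adaptive feedforward cancellation [BSK94], and its storage is the Bregman function used in [BD15, Section 5.2]. It is classical that decentralized controllers can benefit from nonlinearity or time variation by signalling through the plant [Wit68], [AM81]. Theorem 1 shows that two states per edge suffice to maintain the required time base, while the error that carries the signal tends to zero.

### 6.2 Network coding

Definition 2 is a real, noncausal analogue of a linear network code, and the forests of Proposition 2 play the role of routing. Braverman and He [BH25] proved an unbounded coding advantage for multi-source multicast in undirected graphs, together with an $O(\log n)$ upper bound by a reduction to trees. Zhang, Li and Li [ZLL26] obtained a polylogarithmic advantage for multiple unicast. The preprint [Gap27] attains the tight order $\log k$ for $k$ unicast pairs, with linear codes over $\mathbb F_{4096}$.

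We make no new claim about coding capacity. A code over a finite field does not by itself give real spaces of waveforms, so Section 4.2 uses a direct construction over $\mathbb R$. Its outline, with a common source and mutually distant receivers for each session, follows [BH25], and Section 4.1 parallels the upper bound there. Lemma 2 adapts an amortization device from homomorphic secret sharing [FIKW22]. The separation in Lemma 1 comes from the unique-neighbor argument for expander codes [SS96].

## 7 Conclusions

For periodic demand and the scalar nodes of Assumption 1, the orders of smooth couplings are determined, up to two states per edge, by the dimensions of spaces that carry the demand. Linear couplings are confined to shift-invariant spaces. This costs a factor $\Theta(\log n)$ in the worst case, and a factor approaching two for the local demands (18) on complete graphs.

The results concern the number of states in an exactly known model. The couplings (7) exclude a null set of initial states and sustain circulations that may be large. They are not designed to respect capacities or minimize routing costs, and the constant $c_0$ obtained here is very small. Rationally independent frequencies, heterogeneous nodes and robustness to clock drift remain open. It is also open whether the gain survives when agreement is required from every initial state.

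## Appendix

### Proof of Lemma 1

Let $b=2^{-14}h$. Form a random $b\times h$ matrix $M$ whose columns are independent, each being the sum of four independent, uniformly chosen unit vectors.

Let $1\le t\le\beta h$. If no row is chosen exactly once among the $4t$ choices for a set of $t$ columns, then these choices lie in at most $2t$ rows. The probability that this happens for some set of $t$ columns is at most
$$
\binom ht\binom b{2t}\Big(\frac{2t}b\Big)^{4t}\le\Big(\frac{4e^3ht}{b^2}\Big)^t\le\Big(\frac{4e^3}{256}\Big)^t<3^{-t}.
$$
These bounds sum to less than one. We may thus fix $M$ such that $Mz\ne0$ for every nonzero $z$ with at most $\beta h$ nonzero entries.

Each column of $M$ has Euclidean norm at most four. For uniform $y\in\{\pm1\}^h$, it follows that
$$
\mathbb E|My|_1\le\sqrt{b\,\mathbb E|My|^2}\le4\sqrt{bh}=h/32.
$$
By Markov's inequality, $X=\{y:|My|_1\le h/16\}$ contains at least half of the cube. Let the classes be the nonempty fibers of $y\mapsto My$ on $X$. The choice of $M$ gives the first property.

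For the second, let $\Lambda=\{u\in\mathbb Z^b:|u|_1\le h/16\}$. For $u\in\Lambda$, define
$$
Q_u(z)=\prod_{i=1}^b\ \prod_{\substack{s\in\mathbb Z,\ |s|\le|u_i|\\ s\ne u_i}}(z_i-s).
$$
This polynomial has degree $2|u|_1\le h/8$, and $Q_u(u)\ne0$. If $z\in\Lambda$ and $Q_u(z)\ne0$, then for each $i$ either $z_i=u_i$ or $|z_i|>|u_i|$. Hence $z=u$ or $|z|_1>|u|_1$.

When $\Lambda$ is ordered by the $\ell_1$ norm, the matrix $(Q_u(z))_{u,z\in\Lambda}$ is therefore triangular and invertible. So every function on $\Lambda$, and in particular the indicator of a point, is the restriction of a polynomial of degree at most $h/8$. Substitute $z=My$ and reduce using $y_i^2=1$. ∎

### Proof of Lemma 2

Treat each monomial separately. It omits at least $a$ variables, so we can choose a set $I'\subseteq I$ of $a$ omitted indices. The Vandermonde matrix $(i^{\,l-1})_{1\le l\le a,\ i\in I'}$ is invertible. Hence the coefficients of the monomial in $g^{(i)}$, $i\in I'$, can be chosen to produce its prescribed coefficients in $g_1,\dots,g_a$. Set its coefficient in all other $g^{(i)}$ to zero. ∎

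### Proof of Lemma 3

We use a tangent space computation in the manner of Terracini's lemma. Padding with zeros, and deleting the extra rows and columns at the end, we may assume $q=(a-1)r$.

Let $\mathcal Y$ be the vector space of families $(R_i,C_j)$ with $\sum_iR_i=\sum_jC_j$. Let $\Gamma$ map matrices $Y_{ij},Z_{ij}\in\mathbb R^{q\times r}$ to the row and column sums of $M_{ij}=Y_{ij}Z_{ij}^T$. The image of $\Gamma$ is a cone in $\mathcal Y$. It therefore suffices to find a zero of $\Gamma$ at which $d\Gamma$ maps onto $\mathcal Y$, since the image then contains a neighborhood of the origin.

Define $X_1,\dots,X_a\in\mathbb R^{q\times r}$ by $[X_1\ \cdots\ X_{a-1}]=I_q$ and $\sum_iX_i=0$. The point $Y_{ij}=X_i$, $Z_{ij}=X_j$ is a zero of $\Gamma$. Suppose that the functional
$$
\sum_i\operatorname{tr}(\Pi_i^TR_i)-\sum_j\operatorname{tr}(\Theta_j^TC_j)
$$
vanishes on the range of $d\Gamma$ at this point. Varying $Y_{ij}$ and $Z_{ij}$ gives
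$$
(\Pi_i-\Theta_j)X_j=0,\qquad X_i^T(\Pi_i-\Theta_j)=0\qquad\text{for all }i,j.
$$
The columns of $X_1,\dots,X_a$ span $\mathbb R^q$. Subtracting the first equations for two values of $i$ shows that all $\Pi_i$ equal one matrix $\Pi$. The second equations show likewise that all $\Theta_j$ equal one matrix $\Theta$. The first equations then give $\Pi=\Theta$. Thus the functional vanishes on $\mathcal Y$, and $d\Gamma$ is onto. ∎

## References

[AM81] B. D. O. Anderson and J. B. Moore. Time-varying feedback laws for decentralized control. *IEEE Transactions on Automatic Control*, 26, 1981.

[BD15] M. Bürger and C. De Persis. Dynamic coupling design for nonlinear output agreement and time-varying flow control. *Automatica*, 51, 2015. Section and theorem numbers refer to arXiv:1311.7562.

[BH25] M. Braverman and Z. He. Undirected multicast network coding gaps via locally decodable codes. arXiv:2510.18737, 2025.

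[BSK94] M. Bodson, A. Sacks and P. Khosla. Harmonic generation in adaptive feedforward cancellation schemes. *IEEE Transactions on Automatic Control*, 39, 1994.

[Die17] R. Diestel. *Graph Theory*, 5th edition. Springer, 2017.

[FIKW22] I. Fosli, Y. Ishai, V. I. Kolobov and M. Wootters. On the download rate of homomorphic secret sharing. *Innovations in Theoretical Computer Science*, 2022.

[FRT04] J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69, 2004.

[FW76] B. A. Francis and W. M. Wonham. The internal model principle of control theory. *Automatica*, 12, 1976.

[Gap27] *A $\Theta(\log k)$ worst-case gap between network coding and fractional routing in undirected multiple-unicast networks.* Preprint, arXiv:2612.40124.

[MP08] L. Marconi and L. Praly. Essential and redundant internal models in nonlinear output regulation. In *Analysis and Design of Nonlinear Control Systems*. Springer, 2008.

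[NW19] V. Natarajan and G. Weiss. Minimal order controllers for output regulation of nonlinear systems. arXiv:1901.01389, 2019.

[SS96] M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42, 1996.

[Wit68] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM Journal on Control*, 6, 1968.

[ZLL26] X. Zhang, B. Li and Z. Li. Network coding can beat routing in undirected multiple-unicast networks. arXiv:2610.09367, 2026.
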